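# How Many Rankings Is a Mean Worth? Extra Centroids in Ranking Vectors Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranking vectors clustering (KRC) is $k$-means clustering (KMC) of rankings of $m$ options in which the centroids must also be rankings. This restriction can double the optimal cost. We ask how many additional ranking centroids are needed to recover the loss. The answer is about $1.15^m$ per mean: for large $m$, $1.149^m$ rankings per mean are too few on some dataset, and $1.155^m$ suffice on every dataset. The upper bound holds for each individual separately, and it extends to every target ratio in $(0,2)$. We also determine the value of smaller budgets. With $K$ rankings per mean, where $K\to\infty$ and $\ln K=o(m)$, the worst-case ratio of KRC cost to KMC cost is $2-(1+o(1))\sqrt{8\ln K/m}$. For $K=2$ it is $2-(1+o(1))\sqrt{8/(\pi m)}$. A simple randomized algorithm attains both values. In contrast, allowing ties in the centroids lowers the worst-case ratio from $2$ to exactly $4/3$, with no additional centroids.

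## 1. Introduction

We study the cost of requiring cluster centroids to be rankings. A *ranking vector* is a permutation of $(1,\dots,m)$ whose entries are the ranks of $m$ options. Fattahi, Eshragh, Aslani, and Rabiee (2025) introduced the KRC problem, in which ranking vectors are clustered around ranking centroids under squared Euclidean distance. They proved that the KRC optimum is at most twice the KMC optimum, and that the factor $2$ is attained.

Their comparison gives both problems the same number of centroids. A planner who must report rankings can usually report more of them. We therefore ask: *how many ranking centroids does it take to do the work of one unrestricted mean?*

### 1.1. Motivating Examples

Consider a committee whose six members hold the six rankings of three projects. The mean $(2,2,2)$ has cost $12$, but it is not a proposal that can be adopted. Any single ranking has cost $24$. The two rankings $(1,2,3)$ and $(3,2,1)$ together have cost $8$, so one extra centroid more than recovers the loss.

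Now consider a platform that has segmented its users by KMC and must show each user an ordered list. The committee example suggests that a few lists per segment would match the quality of the means. Our results show that this fails when $m$ is large.

### 1.2. Summary of Main Results

Let $\Gamma(m,K)$ be the worst-case ratio of the KRC cost with $Kk$ centroids to the KMC cost with $k$ centroids. The known result is $\Gamma(m,1)=2$. We prove the following.

(i) The least $K$ with $\Gamma(m,K)\le1$ lies between $1.149^m$ and $1.155^m$ for all large $m$ (Corollary 2). This determines the base to two decimals. We do not determine it exactly.

(ii) For each $\alpha\in(0,2)$, every point of $\mathbb R^m$ can be replaced by $(\alpha-\alpha^2/4)^{-m/2}e^{o(m)}$ rankings so that each individual pays at most $\alpha$ times their previous cost (Theorem 3).

(iii) We find the sharp asymptotics of $2-\Gamma(m,K)$ for $K=2$ and for every subexponential $K\to\infty$, together with an algorithm that attains them (Theorem 2).

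(iv) If centroids may contain ties, the worst-case ratio is exactly $4/3$ for every $m\ge2$ (Corollary 1).

Section 2 discusses earlier work. Section 3 formulates the problem and treats ties. Sections 4 and 5 treat subexponential and exponential budgets, and Section 6 concludes. The proofs are in the Appendix.

**Notation.** We write $\mathcal X_m$ for the set of ranking vectors, $e=(1,\dots,m)$, and $R^2=\sum_{i=1}^m i^2$. Every ranking has Euclidean norm $R$. Asymptotic notation refers to $m\to\infty$.

## 2. Literature Review

### 2.1. Clustering and Rank Aggregation

Extra centers are a standard resource in $k$-means clustering. Makarychev et al. (2016) use them to improve approximation ratios. Bhattacharya, Freund, and Jaiswal (2017) bound the number needed to reduce the cost by a given factor. Both compare against solutions with the same kind of centers, so neither measures the effect of a restriction on the centers. We are not aware of earlier work on $\Gamma(m,K)$ for $K>1$.

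Cook and Seiford (1982) studied the least-squares consensus ranking with ties and gave an algorithm for it. Our formula for that consensus is an instance of isotonic regression (Barlow et al. 1972), or of Myerson's (1981) ironing. We claim no priority for the formula; our contribution is the inequality that accompanies it.

### 2.2. Covering and Compression

A folklore greedy argument applies to any finite set in $\mathbb R^m$. Say that $y$ serves $x$ if $\|x-y\|\le\|x-\mu\|$, and repeatedly select the unserved point nearest to $\mu$. The selected points subtend angles above $60^\circ$ at $\mu$, so their number is at most the kissing number. The classical bound of Kabatiansky and Levenshtein (1978) then gives about $1.32^m$ centroids per mean. Kissing numbers are at least $(2/\sqrt3-o(1))^m$ (Conway and Sloane 1999), and this lower bound is not known to be tight. For rankings, we prove that $(2/\sqrt3+o(1))^m$ centroids suffice.

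Wang, Mazumdar, and Wornell (2015) and Farnoud, Schwartz, and Bruck (2014) study the compression of permutations under other distances. The factor $2$ also appears in rate-distortion-perception theory (Blau and Michaeli 2019).

The closest result to our upper bound is due to Zou, Chen, Özgür, and Wang (2026). They prove that, among laws with a given covariance, the Gaussian needs the most mutual information to reach a given self-correlation. Our Lemma 3 is a minimax form of the isotropic case of their inequality, and we include a short proof for completeness. Such an inequality controls only averages of rate and distortion. The new step is to convert it into a codebook of fixed size that serves every ranking.

Our lower bound uses the variational problem behind minimum-information copulas (Meeuwissen and Bedford 1997) and Spearman exponential families (Mukherjee 2016). Lemma 1 adapts the bounded zero-bias coupling of Goldstein (2005).

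## 3. The Exchange Rate: Mathematical Formulation and Tied Centroids

For a finite multiset $\mathcal S$ of rankings, let $v^*_{\rm KMC}(\mathcal S,k)$ be the minimum of $\sum_{x\in\mathcal S}\min_{y\in Y}\|x-y\|^2$ over sets $Y\subset\mathbb R^m$ of at most $k$ points. Define $v^*_{\rm KRC}(\mathcal S,k)$ in the same way with $Y\subseteq\mathcal X_m$.

**Definition 1 (Exchange Rate).** For $m\ge2$, let
$$\Gamma(m,K)=\sup_{\mathcal S,k}\frac{v^*_{\rm KRC}(\mathcal S,Kk)}{v^*_{\rm KMC}(\mathcal S,k)},$$
where the supremum is over instances with a positive denominator. The *exchange rate* is $K^*(m)=\min\{K:\Gamma(m,K)\le1\}$.

To bound $\Gamma$ from above, it suffices to give each KMC cluster $K$ rankings of its own. A cluster with mean $\mu$ has KMC cost $\sigma^2=R^2-\|\mu\|^2$ per observation.

**Definition 2 (Tied Ranking).** Partition the options into ordered blocks $B_1,\dots,B_q$ of sizes $b_1,\dots,b_q$. The associated *face* consists of the rankings that give $B_1$ the lowest $b_1$ ranks, $B_2$ the next $b_2$ ranks, and so on. The average $c$ of these rankings is a *tied ranking*, and we denote the face by $\mathcal F(c)$.

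Thus $c$ gives each option the mid-rank of its block. Every $y\in\mathcal F(c)$ satisfies $\langle c,y\rangle=\|c\|^2$, and
$$V(c):=R^2-\|c\|^2=\|y-c\|^2=\sum_i\frac{b_i(b_i^2-1)}{12}.$$

The *isotonic regression* of a vector is its Euclidean projection onto the cone of nondecreasing vectors.

**Theorem 1 (Ironing Inequality).** *Let $\mu$ be the mean of a cluster, with options labeled so that $\mu_1\le\dots\le\mu_m$, and let $\lambda\ge0$. Let $c^\lambda$ be the tied ranking whose blocks are the level sets, in increasing order, of the isotonic regression of $\mu-\lambda e$. Then $c^\lambda$ maximizes $\langle\mu,c\rangle-\lambda\|c\|^2$ over all tied rankings, and*
$$\langle\mu,c^\lambda\rangle-\lambda\|c^\lambda\|^2\ \ge\ \frac{\|\mu\|^2-\lambda^2R^2}{1+\lambda}.\tag{1}$$

**Corollary 1 (Centroids with Ties).** *The vector $c^{1/2}$ is an optimal tied centroid. For every $\mathcal S$ and $k$, the optimal cost with $k$ tied centroids is at most $\frac43v^*_{\rm KMC}(\mathcal S,k)$. The factor $\frac43$ is attained for every $m\ge2$.*

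The next section uses (1) with a small value of $\lambda$.

## 4. IBT: An Asymptotically Optimal Algorithm for Few Extra Centroids

In this section, either $K=2$, or $K\to\infty$ with $\ln K=o(m)$. Set $\lambda=\sqrt{2/(\pi m)}$ in the first case and $\lambda=\sqrt{2\ln K/m}$ in the second.

**Algorithm 1 (IBT: Iron and Break Ties).** For each cluster of a given KMC solution:

1. Compute the mean $\mu$ and the tied ranking $c=c^\lambda$.
2. If $K=2$, draw $y^1$ uniformly from $\mathcal F(c)$ and set $y^2=2c-y^1$, which reverses each block. Otherwise, draw $y^1,\dots,y^K$ independently and uniformly from $\mathcal F(c)$.
3. Use $y^1,\dots,y^K$ as centroids.

Random tie-breaking gives the same guaranteed gain to every individual, including those whose rankings lie outside $\mathcal F(c)$.

**Proposition 1 (Gain from Breaking Ties).** *Uniformly over tied rankings $c$ and rankings $x$, the vectors of Step 2 satisfy*
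$$\mathbb E\max_\ell\langle x,y^\ell-c\rangle\ \ge\ (1-o(1))\,\lambda V(c).$$

**Theorem 2 (Sharp Ratio for Few Extra Centroids).** *We have*
$$\Gamma(m,2)=2-(1+o(1))\sqrt{\frac{8}{\pi m}}.$$
*If $K\to\infty$ and $\ln K=o(m)$, then*
$$\Gamma(m,K)=2-(1+o(1))\sqrt{\frac{8\ln K}{m}}.$$
*In both cases, the expected cost of IBT is at most $2-(2-o(1))\lambda$ times the cost of the KMC solution it receives.*

In particular, no subexponential budget reduces the factor $2$ by a constant.

## 5. Matching KMC: Bounds for Exponentially Many Centroids

### 5.1. Upper Bound

For $\alpha\in(0,2)$, define $\Lambda(\alpha)=-\frac12\ln(\alpha-\alpha^2/4)$.

**Theorem 3 (Replacing a Mean by Rankings).** *Fix $\alpha\in(0,2)$ and $\varepsilon_0>0$. For all large $m$ and every $\mu\in\mathbb R^m$, there is a set $Y\subseteq\mathcal X_m$ with $|Y|\le e^{(\Lambda(\alpha)+\varepsilon_0)m}$ such that*
$$\min_{y\in Y}\|x-y\|^2\le\alpha\|x-\mu\|^2\qquad\text{for every }x\in\mathcal X_m.$$
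*Consequently, $\Gamma(m,K)\le\alpha$ whenever $K\ge e^{(\Lambda(\alpha)+\varepsilon_0)m}$.*

At $\alpha=1$ the base is $e^{\Lambda(1)}=2/\sqrt3=1.1547\ldots$. The set $Y$ depends on the data only through $\mu$, and nobody is worse off after the replacement. The same number of rankings therefore suffices for the $k$-median and $k$-center objectives.

The proof starts from a Gaussian estimate that trades the probability of drawing a centroid against its distance. We then split the options into many groups and tune this trade-off one group at a time, until probability and distance meet their targets together.

### 5.2. Lower Bound

**Theorem 4 (The Complete Population).** *Let $\mathcal S=\mathcal X_m$. For all large $m$ and all $K\le1.149^m$,*
$$v^*_{\rm KRC}(\mathcal S,K)>v^*_{\rm KMC}(\mathcal S,1).$$

Theorems 3 and 4 together answer our question.

**Corollary 2 (Exchange Rate).** *For all large $m$,*
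$$1.149^m<K^*(m)\le\left(2/\sqrt3+o(1)\right)^m<1.155^m.$$

## 6. Conclusion and Future Work

In the worst case, one mean is worth about $1.15^m$ ranking centroids. A subexponential budget recovers only a vanishing part of the factor $2$, and IBT recovers that part optimally to first order. Allowing ties removes two thirds of the worst-case excess cost.

Two questions remain open. The first is the exact base of $K^*(m)$. We expect the complete population to be asymptotically extremal, as it is in Theorem 2, but we have not proved this. The second is the analogue of Theorem 2 for fixed $K\ge3$.

## Appendix A. Technical Lemmas and Proofs

### A.1. Proof of Theorem 1

Let $w=\mu-\lambda e$, and let $\bar w$ be its isotonic regression. We use two standard properties (Barlow et al. 1972). On each of its level sets, $\bar w$ equals the average of $w$. Also, $\langle z,w-\bar w\rangle\le0$ for every nondecreasing $z$.

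For every nondecreasing $z$ in the convex hull of $\mathcal X_m$, we therefore have
$$\langle z,w\rangle\le\langle z,\bar w\rangle\le\langle e,\bar w\rangle=\langle c^\lambda,\bar w\rangle=\langle c^\lambda,w\rangle.\tag{2}$$
The second step is the rearrangement inequality. The two equalities hold because $c^\lambda$ and $\bar w$ are the block averages of $e$ and $w$.

Sorting a tied ranking $c$ preserves its norm and does not decrease $\langle\mu,c\rangle$. A sorted $c$ satisfies $\langle e,c\rangle=\|c\|^2$, so its objective value is $\langle c,w\rangle$. Taking $z=c$ in (2) proves optimality. Taking $z=(\mu+\lambda e)/(1+\lambda)$ proves (1). ∎

### A.2. Proof of Corollary 1

The cost per observation of a centroid $c$ is $R^2-2\left(\langle\mu,c\rangle-\frac12\|c\|^2\right)$. By Theorem 1, $c^{1/2}$ minimizes this cost, and the minimum is at most
$$R^2-\tfrac43\left(\|\mu\|^2-\tfrac14R^2\right)=\tfrac43\sigma^2.$$
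Apply this to each cluster of an optimal KMC solution.

For tightness, take $k=1$, three copies of $e$, and one copy of $(2,1,3,\dots,m)$. Then $\sigma^2=3/8$. The optimal tied centroid is $c^{1/2}=(\frac32,\frac32,3,\dots,m)$, which costs $1/2$ per observation. ∎

### A.3. Proof of Proposition 1

Fix a tied ranking $c$ and a ranking $x\in\mathcal F(c)$, and let $y$ be uniform on $\mathcal F(c)$. Define
$$a_i=\frac{b_i(b_i+1)}{12},\qquad W_i=\frac1{a_i}\sum_{j\in B_i}(x_j-c_j)(y_j-c_j),\qquad W=\sum_iW_i.$$
Then $\langle x,y-c\rangle=\sum_ia_iW_i$ and $V(c)=\sum_ia_i(b_i-1)$. The map $y\mapsto2c-y$ negates every $W_i$, so these variables are symmetric. Put $d=\sum_i(b_i-1)\le m$ and $\psi(t)=\ln\mathbb Ee^{tW}$.

**Lemma 1 (Approximate Gaussian Identity).** *Let $g$ be continuous, nondecreasing, and piecewise $C^1$. Let $g'_-(w)$ and $g'_+(w)$ be the infimum and supremum of $g'$ on $[w-36,w+36]$. Then*
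$$(b_i-1)\,\mathbb Eg'_-(W)\le\mathbb E[W_ig(W)]\le(b_i-1)\,\mathbb Eg'_+(W).$$
*In particular, for $t\ge0$,*
$$dte^{-36t}\le\psi'(t)\le dte^{36t},\qquad \tfrac12dt^2e^{-36t}\le\psi(t)\le\tfrac12dt^2e^{36t}.\tag{3}$$

*Proof.* The case $b_i=1$ is trivial. Otherwise, choose distinct $j,l\in B_i$ uniformly and swap $y_j$ with $y_l$. This changes $W$ to $W-\Delta$, where $\Delta=(x_j-x_l)(y_j-y_l)/a_i$. Direct calculation gives
$$|\Delta|<12,\qquad \mathbb E\Delta^2=4,\qquad \mathbb E[\Delta\mid y]=\frac{2W_i}{b_i-1}.$$
The pair $(W,W-\Delta)$ is exchangeable, so
$$\mathbb E[W_ig(W)]=\frac{b_i-1}{4}\,\mathbb E\big[\Delta\,(g(W)-g(W-\Delta))\big]=(b_i-1)\,\mathbb E\left[\frac{\Delta^2}{4}\int_0^1g'(W-s\Delta)\,ds\right].$$

Condition on $(j,l,y_j,y_l)$, which determines $\Delta$. The conditional law of $y$ can be generated from an independent uniform $\tilde y\in\mathcal F(c)$ by swapping the prescribed rank into position $j$, and then doing the same for $l$. Each swap changes $W$ by less than $12$. Hence $W-s\Delta$ is within $36$ of $W(\tilde y)$, which is independent of $\Delta$. This proves the two bounds.

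For (3), take $g(w)=e^{tw}$, sum over $i$, and integrate in $t$. ∎

**Lemma 2 (Reduction to the Face).** *Let $H(z)=\mathbb E\max_\ell\langle z,y^\ell-c\rangle$. For every ranking $x$, there is $x'\in\mathcal F(c)$ with $H(x)\ge H(x')$.*

*Proof.* The function $H$ is convex. It is invariant under permutations within blocks and under adding a vector that is constant on each block.

Let $x'\in\mathcal F(c)$ order each block as $x$ does, and let $\bar x$ be the vector of block averages of $x$. Along this order, successive entries of $x$ differ by at least $1$, while those of $x'$ differ by exactly $1$. So within each block, $(x-\bar x)-(x'-c)$ is nondecreasing and has sum zero. It follows that $x-\bar x$ majorizes $x'-c$ in each block.

By Rado's (1952) theorem, a majorized vector is a convex combination of permutations of the majorizing vector. Therefore $H(x')=H(x'-c)\le H(x-\bar x)=H(x)$. ∎

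*Proof of Proposition 1.* By Lemma 2, we may assume $x\in\mathcal F(c)$. It suffices to select one of $y^1,\dots,y^K$ by a randomized rule under which the expectation of each $W_i$ is at least $(1-o(1))\lambda(b_i-1)$. Fix $\eta\in(0,1)$. All error terms below are uniform in $c$ and $x$.

*Case 1: $K=2$.* Let $h=\eta\sqrt m$ and $g(w)=\max\{-1,\min\{1,w/h\}\}$. Select $y^1$ with probability $(1+g(W(y^1)))/2$, and select $y^2$ otherwise. By Lemma 1, the selected value of $W_i$ has expectation
$$\mathbb E[W_ig(W)]\ge(b_i-1)\,\frac{\Pr(|W|<h-36)}{h}.$$

Along any sequence of faces with $d/m\to\delta\in[0,1]$, symmetry and (3) give $\psi(t/\sqrt m)\to\delta t^2/2$ for every real $t$. Hence $W/\sqrt m$ converges in law to $\sqrt\delta\,G$, where $G$ is standard normal. Passing to subsequences shows that $\Pr(|W|<h-36)\ge\Pr(|G|<\eta)-o(1)$ uniformly. Finally, $\Pr(|G|<\eta)/\eta\to\sqrt{2/\pi}$ as $\eta\to0$.

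*Case 2: $K\to\infty$ and $\ln K=o(m)$.* Set
$$t=\frac{\lambda}{\sqrt{1+5\eta}},\qquad s=(1+\eta)t,\qquad \tau=\psi'(s)+\eta mt+36,\qquad g(w)=\min\{1,e^{t(w-\tau)}\}.$$
Then $t\to0$ and $mt^2\to\infty$.

Let $\vartheta$ be the probability that $W<\tau-36$ under the law tilted by $e^{tW-\psi(t)}$. By Markov's inequality and the convexity of $\psi$,
$$1-\vartheta\le e^{\psi(s)-\psi(t)-\eta t(\tau-36)}\le e^{-\eta^2mt^2}\to0.$$

Write $M=e^{\psi(t)-t\tau}$ and $p=\mathbb Eg(W)$, so that $\vartheta M\le p\le M$. By (3) and $d\le m$,
$$-\ln M=t\psi'(s)-\psi(t)+\eta mt^2+36t\le\left(\tfrac12+2\eta+o(1)\right)mt^2=\frac{1+4\eta+o(1)}{1+5\eta}\ln K.$$
Thus $(K-1)p\to\infty$.

Examine $y^1,\dots,y^{K-1}$ in turn, and accept $y^\ell$ with probability $g(W(y^\ell))$. Select the first accepted ranking, or $y^K$ if none is accepted. The selected value of $W_i$ has expectation
$$\left(1-(1-p)^{K-1}\right)\frac{\mathbb E[W_ig(W)]}{p}.$$
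Lemma 1 gives $\mathbb E[W_ig(W)]\ge(b_i-1)\,te^{-36t}\vartheta M$. So this expectation is at least $(1-o(1))\,t\,(b_i-1)$. Letting $\eta\to0$ completes the proof. ∎

### A.4. Proof of Theorem 2

*Upper bound.* Consider one cluster, and write $c=c^\lambda$ and $V=V(c)$. We have
$$\min_\ell\|x-y^\ell\|^2=2R^2-2\langle x,c\rangle-2\max_\ell\langle x,y^\ell-c\rangle.$$
By Proposition 1, the expected cost per observation is at most $C+o(\lambda)V$, where $C=2R^2-2\langle\mu,c\rangle-2\lambda V$. By (1),
$$C\le2(1-\lambda)R^2-\frac{2(\|\mu\|^2-\lambda^2R^2)}{1+\lambda}=\frac{2\sigma^2}{1+\lambda}.$$

We also have the identity $C=\sigma^2+\|\mu-c\|^2+(1-2\lambda)V$. It gives $V\le4\sigma^2$ once $\lambda\le1/4$. The expected cost is therefore at most $(2-(2-o(1))\lambda)\sigma^2$. Summing over the clusters proves the claim about IBT and the upper bounds on $\Gamma$.

*Lower bound.* Take $\mathcal S=\mathcal X_m$ and $k=1$. The mean $c$ is the tied ranking with a single block. Let $a=m(m+1)/12$, so that $\sigma^2=(m-1)a$.

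Fix rankings $y^1,\dots,y^K$ and let $x$ be uniform. Each $W^\ell=\langle x-c,y^\ell-c\rangle/a$ has the law of $W$ in Lemma 1, with $d=m-1$. The ratio of the cost of these centroids to the KMC cost is
$$2-\frac{2}{m-1}\,\mathbb E\max_\ell W^\ell.\tag{4}$$

For $K=2$, the maximum is at most the sum of the two positive parts. Its expectation is thus at most $\mathbb E|W|=(1+o(1))\sqrt{2m/\pi}$, by the convergence of moment generating functions shown in Case 1 above.

For $K\to\infty$, Jensen's inequality and (3) give
$$\mathbb E\max_\ell W^\ell\le\frac{\ln K+\psi(\lambda)}{\lambda}\le(1+o(1))\lambda m.$$
In both cases, (4) is at least $2-(2+o(1))\lambda$. ∎

### A.5. Proof of Theorem 3

We need three lemmas.

**Lemma 3 (Gaussian Estimate).** *Let $\mathcal P\subset\mathbb R^d$ be finite and nonempty, and let $\mu\in\mathbb R^d$, $\beta>0$, and $a\in(0,2)$. There is a distribution $Q$ on $\mathcal P$ such that*
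$$\mathbb E_{y\sim Q}\,e^{-\beta\|x-y\|^2}\ge e^{-\Lambda(a)d-a\beta\|x-\mu\|^2}\qquad\text{for all }x\in\mathcal P.$$

*Proof.* By translating and scaling, assume $\mu=0$ and $\beta=1$. Let $h(x)=e^{-a\|x\|^2/2}$. Apply the minimax theorem to the matrix $e^{-\|x-y\|^2}/h(x)^2$. It then suffices to show that, for all weights $p\ge0$ on $\mathcal P$ with $\sum_xp(x)h(x)^2=1$, the function $F(y)=\sum_xp(x)e^{-\|x-y\|^2}$ satisfies $\max_{\mathcal P}F\ge e^{-\Lambda(a)d}$.

Let $\gamma_s$ be the density of $N(0,2sI_d)$, whose Fourier transform is $e^{-s\|x\|^2}$. Put $\Phi(\omega)=\sum_xp(x)h(x)e^{\mathrm i\langle\omega,x\rangle}$. By the Cauchy–Schwarz inequality,
$$1=\left|\int\Phi\,\gamma_{a/2}\right|^2\le\int\frac{\gamma_{a/2}^2}{\gamma_1}\cdot\int|\Phi|^2\gamma_1.$$
The first factor equals $(a-a^2/4)^{-d/2}=e^{\Lambda(a)d}$. Since $2h(x)h(y)\le h(x)^2+h(y)^2$, the second factor is
$$\sum_{x,y}p(x)p(y)h(x)h(y)e^{-\|x-y\|^2}\le\sum_xp(x)h(x)^2F(x)\le\max_{\mathcal P}F.\qquad∎$$

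An *$N$-fold product* is a set $\mathcal P=\mathcal P_1\times\dots\times\mathcal P_N$. Here $A_1,\dots,A_N$ partition the $m$ coordinates, $|A_j|\le2m/N$, and each $\mathcal P_j\subset\mathbb R^{A_j}$ is finite and nonempty.

**Lemma 4 (Balls in Product Sets).** *For $a\in(0,2)$ and $\varepsilon\in(0,1)$, there is an $N$ such that the following holds for all large $m$. For every $N$-fold product $\mathcal P$, every $\mu\in\mathbb R^m$, and every $r>0$, there is a distribution $Q$ on $\mathcal P$ with*
$$Q\{y:\|x-y\|^2\le(a+\varepsilon)r^2\}\ge e^{-(\Lambda(a)+\varepsilon)m}$$
*for all $x\in\mathcal P$ with $\|x-\mu\|\le r$.*

*Proof.* Scale so that $r^2=m$. We proceed in three steps.

*Step 1: Construction.* Let $\eta=\varepsilon/5$, and let $B\ge(\Lambda(a)+1)/\varepsilon$ be a multiple of $\eta$. Put $\mathcal B=\{\eta,2\eta,\dots,B\}$ and $a'=\eta/B$. Choose $N$ with $2\Lambda(a')/N\le\eta$.

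For each $j$ and $\beta\in\mathcal B$, apply Lemma 3 to $\mathcal P_j$ twice, with parameters $(\beta,a)$ and $(\beta,a')$. Let $Q_{j,\beta}$ be the average of the two distributions obtained. To sample from $Q$, choose $(\beta_1,\dots,\beta_N)$ uniformly from $\mathcal B^N$, and then draw the $N$ parts of $y$ independently from the $Q_{j,\beta_j}$.

*Step 2: One part.* Fix $x\in\mathcal P$ with $\|x-\mu\|^2\le m$. Let $s_j$ and $Z_j$ be the contributions of $A_j$ to $\|x-\mu\|^2$ and $\|x-y\|^2$. Since $\Lambda(a')|A_j|+a'\beta s_j\le2\eta m$, we have $\mathbb E_{Q_{j,\beta}}e^{-\beta Z_j}\ge e^{-G}$, where
$$G=\min\{\Lambda(a)|A_j|+a\beta s_j,\ 2\eta m\}+\ln2.$$

Outcomes with $\beta Z_j\ge G+1$ contribute at most $e^{-G-1}$ to this expectation. The remaining outcomes fall into at most $G+2$ classes of the form $n\le\beta Z_j<n+1$, with $n$ a nonnegative integer. So for some $n$,
$$e^{-n}\,Q_{j,\beta}\{\beta Z_j<n+1\}\ge\frac{e^{-G}}{2G+4}.$$
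Set $D_{j,\beta}=(n+1)/\beta$ and $L_{j,\beta}=-\ln Q_{j,\beta}\{Z_j\le D_{j,\beta}\}$. Both are nonnegative, and
$$L_{j,\beta}+\beta D_{j,\beta}\le\min\{\Lambda(a)|A_j|+a\beta s_j,\ 2\eta m\}+O(\ln m).\tag{5}$$

*Step 3: Tuning the parts.* Start with $\beta_1=\dots=\beta_N=\eta$. Raise $\beta_1,\dots,\beta_N$ by $\eta$ one at a time, and repeat until all of them equal $B$. For each configuration, let
$$D=\sum_jD_{j,\beta_j},\qquad L=\sum_jL_{j,\beta_j},\qquad \beta=\min_j\beta_j.$$
Every $\beta_j$ equals $\beta$ or $\beta+\eta$. Summing (5), and using $\sum_js_j\le m$ and $a<2$, gives
$$L+\beta(D-am)\le(\Lambda(a)+2\eta)m+O(\ln m).\tag{6}$$

In the last configuration $\beta=B$, so (6) gives $D\le(a+\varepsilon)m$. Consider the first configuration with $D\le(a+\varepsilon)m$. We claim that it satisfies
$$L\le(\Lambda(a)+4\eta)m+O(\ln m).$$
If it is the initial configuration, this follows from (6) with $\beta=\eta$. Otherwise its predecessor has $D>am$, and hence $L\le(\Lambda(a)+2\eta)m+O(\ln m)$ by (6). By (5), changing one $\beta_j$ increases $L$ by at most $2\eta m+O(\ln m)$. This proves the claim.

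Under $Q$, the event $\|x-y\|^2\le D$ has probability at least $|\mathcal B|^{-N}e^{-L}$. For large $m$, this is at least $e^{-(\Lambda(a)+5\eta)m}$. ∎

From now on, label the options so that $\mu$ is nondecreasing. Then $e$ is a nearest ranking to $\mu$, so every ranking $x$ satisfies
$$\|x-e\|\le2\|x-\mu\|.\tag{7}$$

**Lemma 5 (Splitting Rankings).** *Fix $N$ and $\varepsilon>0$. For all large $m$ and every $\mu$, there is a random $N$-fold product $\mathcal P\subseteq\mathcal X_m$ such that each ranking $x$ lies within distance $\varepsilon\|x-\mu\|$ of $\mathcal P$ with probability at least $e^{-\varepsilon m}$.*

*Proof.* Let $(A_j)$ partition the options and $(T_j)$ partition the ranks, with $|A_j|=|T_j|\le\lceil m/N\rceil$. The rankings that map each $A_j$ onto $T_j$ form an $N$-fold product.

Choose $\kappa>0$ so small that $\sum_{i\le\kappa m}\binom miN^i\le e^{\varepsilon m/2}$, and put $\delta=\kappa^3/(128N^2)$. We use each of the following two schemes with probability $1/2$.

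*Scheme 1, for $\|x-\mu\|^2\le\delta m^3$.* Let the $A_j$ be consecutive intervals of nearly equal size. Choose $(T_j)$ uniformly among the partitions with $|T_j|=|A_j|$ that differ from $(A_j)$ in the assignment of at most $\kappa m$ elements. There are at most $e^{\varepsilon m/2}$ such partitions.

Let $h=\lfloor\kappa m/(4N)\rfloor$. An option $i\in A_j$ with $x_i\notin A_j$ either is among the first $h$ or last $h$ elements of $A_j$, or satisfies $|x_i-i|>\kappa m/(4N)$. There are at most $\kappa m/2$ options of the first kind. By (7), there are at most $64\delta N^2m/\kappa^2=\kappa m/2$ of the second kind. So $T_j=\{x_i:i\in A_j\}$ is one of the admissible choices, and $x\in\mathcal P$ with probability at least $e^{-\varepsilon m/2}$.

*Scheme 2, for $\|x-\mu\|^2>\delta m^3$.* For $j=1,\dots,N$, let $T_j$ be the set of ranks congruent to $j$ modulo $N$. Choose $(A_j)$ uniformly subject to $|A_j|=|T_j|$. Let $x'\in\mathcal P$ order each $A_j$ as $x$ does.

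Given $i\in A_j$, we have $x'_i=j+NH$, where $H$ counts the members of $A_j$ that $x$ ranks below $i$. The variable $H$ is hypergeometric, with mean $(x_i-1)(|T_j|-1)/(m-1)$ and variance at most $m/N$. Hence $x'_i$ has conditional bias at most $2N$ in absolute value and conditional variance at most $Nm$. It follows that $\mathbb E\|x-x'\|^2\le2Nm^2$ for large $m$. By Markov's inequality, with probability at least $1/2$,
$$\|x-x'\|^2\le4Nm^2\le\varepsilon^2\delta m^3<\varepsilon^2\|x-\mu\|^2.$$

In either case, the overall probability is at least $e^{-\varepsilon m}$ for large $m$. ∎

*Proof of Theorem 3.* Choose $a\in(0,\alpha)$ and $\varepsilon\in(0,1)$ such that
$$\Lambda(a)+4\varepsilon\le\Lambda(\alpha)+\varepsilon_0,\qquad \varepsilon+(1+\varepsilon)^2\sqrt{a+\varepsilon}\le\sqrt\alpha.$$
Take $N$ from Lemma 4, and include $e$ in $Y$.

Let $x$ be a ranking and put $r=\|x-\mu\|$. If $r<1/2$, then $x=e$ by (7). If $\alpha r^2\ge m^3$, then $\|x-e\|^2\le\alpha r^2$. So it remains to serve the rankings with $1/2\le r\le\sqrt{m^3/\alpha}$.

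Generate a random ranking $y$, without reference to $x$, as follows.

1. Draw $\mathcal P$ from Lemma 5.
2. Draw $\hat r$ uniformly from the $O(\ln m)$ integer powers of $1+\varepsilon$ in $[1/2,\,4\sqrt{m^3/\alpha}]$.
3. Draw $y$ from the distribution that Lemma 4 provides for $\mathcal P$, $\mu$, and $\hat r$.

With probability at least $e^{-\varepsilon m}/O(\ln m)$, there is $x'\in\mathcal P$ with $\|x-x'\|\le\varepsilon r$, and also $(1+\varepsilon)r\le\hat r\le(1+\varepsilon)^2r$. On this event $\|x'-\mu\|\le\hat r$, so Lemma 4 applies to $x'$. Hence, with total probability at least $e^{-(\Lambda(a)+3\varepsilon)m}$,
$$\|x-y\|\le\varepsilon r+\sqrt{a+\varepsilon}\,\hat r\le\sqrt\alpha\,r.$$

Add $\lceil e^{(\Lambda(a)+3\varepsilon)m}\,m\ln m\rceil$ independent copies of $y$ to $Y$. The probability that some ranking remains unserved is at most $m!\,e^{-m\ln m}<1$. So a suitable $Y$ exists, and its size is at most $e^{(\Lambda(a)+4\varepsilon)m}$ for large $m$. Replacing each optimal KMC centroid by such a set gives the bound on $\Gamma$. ∎

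### A.6. Proof of Theorem 4

Let $u_i=(2i-m-1)/m$, so that $\sum_iu_i^2=m/3-o(1)$. For a uniform permutation $\pi$, put $T=\sum_iu_iu_{\pi(i)}$. As in (4), the ratio of the cost of $K$ ranking centroids to the KMC cost is
$$2-\frac{2\,\mathbb E\max_\ell T^\ell}{\sum_iu_i^2},$$
where each $T^\ell$ has the law of $T$. It suffices to show that $\mathbb E\max_\ell T^\ell\le(1/6-c_0)m$ for some constant $c_0>0$.

*Step 1: A bound on the moment generating function.* Let $\theta=1.85$ and $\gamma=0.45$. Let $(U_i,V_i)$, $i\le m$, be independent and uniform on $[-1,1]^2$, and set
$$Z=\mathbb E\,e^{\theta U_1V_1-\gamma U_1^2-\gamma V_1^2}.$$
The permutation that matches the ranks of the $U_i$ to those of the $V_i$ is uniform, and it is independent of both sets of order statistics. With probability at least $1/2$, the $i$th order statistics of both samples are within $o(1)$ of $u_i$, uniformly in $i$. Restricting the expectation $Z^m$ to this event gives
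$$Z^m\ge\tfrac12\,e^{-2\gamma m/3-o(m)}\,\mathbb Ee^{\theta T}.$$
For $K\le1.149^m$, Jensen's inequality now yields
$$\mathbb E\max_\ell T^\ell\le\frac{\ln K+\ln\mathbb Ee^{\theta T}}{\theta}\le\frac{\ln(1.149\,Z)+0.3+o(1)}{1.85}\,m.$$
Since $1.85/6=0.3+1/120$, it remains to check that $1.149\,Z<e^{1/120}$.

*Step 2: Evaluating $Z$.* Expanding $e^{\theta U_1V_1}$ gives
$$Z=\sum_{n\text{ even}}\frac{\theta^n}{n!}M_n^2,\qquad M_n=\int_0^1u^ne^{-\gamma u^2}\,du.$$
For $z\ge0$, $e^{-z}$ is at most its Taylor polynomial of degree four. Therefore
$$M_n\le\sum_{j=0}^4\frac{(-0.45)^j}{j!\,(n+2j+1)}.$$
This gives $M_0<0.8683$, $M_2<0.2563$, and $M_4<0.1458$, as well as $M_n\le M_6<0.1011$ for $n\ge6$.

Moreover, $\theta^2/2=1.71125$, $\theta^4/24<0.4881$, and the sum of $\theta^n/n!$ over even $n\ge6$ is below $0.06$. Hence
$$Z<0.75395+0.11242+0.01038+0.00062<0.8774.$$
Finally, $1.149\times0.8774<1.0082<1+1/120<e^{1/120}$. ∎

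### A.7. Proof of Corollary 2

Theorem 4 gives $\Gamma(m,K)>1$ for all $K\le1.149^m$. Theorem 3 with $\alpha=1$ gives $K^*(m)\le\lceil(2/\sqrt3)^me^{\varepsilon_0m}\rceil$ for every fixed $\varepsilon_0>0$ and all large $m$. ∎
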